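# STRONG LIMIT THEOREMS FOR TAIL QUANTILE PROCESSES WITH A DATA-DRIVEN NUMBER OF ORDER STATISTICS

Claude

*Autonomous unpublished manuscript*

We study the law of the iterated logarithm for the power-weighted uniform tail quantile process when the number $k_n$ of order statistics is selected from the data, subject to $k_n\uparrow$, $k_n/n\downarrow0$ and $\log k_n/\log\log n\to\infty$. If $k_n$ depends only on the first $n$ observations, the classical constant $2^{1/2}$ remains an upper bound. A suitable rule lowers it, but no rule gets below $1.28$. If $k_n$ may depend on the first $ne^{r_n}$ observations, where $r_n\uparrow\infty$ and $r_n/\log\log n\downarrow0$, the optimal rate is $(\log\log n/r_n)^{1/2}$, and we determine the infimum of the attainable constants. Given the first $n\log n$ observations, one can keep the process bounded.

*Key words and phrases.* Tail quantile process, law of the iterated logarithm, Ornstein–Uhlenbeck sheet, oriented percolation.

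## 1. Introduction and statements of results

Take independent random variables $U_1,U_2,\dots$, uniform on $(0,1)$. Denote by $G_n$ the empirical distribution function of the first $n$ and by $U_n(\cdot)$ its left-continuous inverse. Put
$$\alpha_n(s)=n^{1/2}(G_n(s)-s),\qquad \beta_n(s)=n^{1/2}(U_n(s)-s),$$
and let $\tilde\beta_n$ be $\beta_n$ multiplied by the indicator of $[1/(n+1),n/(n+1)]$. Fix $0<\nu\le1/2$. For real $0<k\le n$ define
$$V_n(k)=(n/k)^{1/2}\beta_n(k/n),\qquad T_n(k)=\sup_{0<s\le1}\frac{(n/k)^{1/2}|\tilde\beta_n(sk/n)|}{s^{1/2-\nu}}.$$
Thus $V_n$ is a standardized order statistic, and $T_n$ is the weighted supremum of the tail quantile process. We write $l_n=\log\log(n\vee3)$, and wp 1 for "with probability 1." Monotonicity is always meant in the weak sense.

Call a sequence $0<k_n\le n$ *admissible* if
$$k_n\uparrow,\qquad k_n/n\downarrow0,\qquad (\log k_n)/l_n\to\infty.\tag{1.1}$$
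By Kiefer (1972) and Theorem 3 of Einmahl and Mason (1988), each nonrandom admissible sequence satisfies wp 1
$$\limsup_{n\to\infty}\pm V_n(k_n)/l_n^{1/2}=\limsup_{n\to\infty}T_n(k_n)/l_n^{1/2}=2^{1/2}.\tag{1.2}$$
The exceptional null set depends on the sequence. Can one escape (1.2) by choosing $k_n$ from the data, while still obeying (1.1)? The answer depends on how far ahead one may look. Related work is discussed at the end of this section, and Section 2 contains the proofs.

Throughout, $r_n\ge0$ are constants with
$$r_n\uparrow\qquad\text{and}\qquad r_n/l_n\downarrow\gamma\in[0,\infty).\tag{1.3}$$
A *rule with foresight* $r_n$ is a random sequence $k_n$, admissible wp 1, such that $k_n$ is a measurable function of $\{U_i:i\le ne^{r_n}\}$. When $r_n\equiv0$ we speak of a rule *without foresight*. Set
$$\sigma(r)=\int_0^\infty\frac{4e^{-x}}{4+r+x}\,dx.$$
Jensen's inequality gives $\sigma(r)\ge4/(5+r)$. Also $(2\sigma(0))^{1/2}=1.2848\ldots$

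**THEOREM 1.** (I) *Every rule without foresight satisfies wp 1*
$$(2\sigma(0))^{1/2}\le\limsup_{n\to\infty}\pm V_n(k_n)/l_n^{1/2}\le\limsup_{n\to\infty}T_n(k_n)/l_n^{1/2}\le2^{1/2}.$$

(II) *There are a constant $\lambda<2^{1/2}$ and a rule without foresight such that wp 1*
$$\limsup_{n\to\infty}T_n(k_n)/l_n^{1/2}\le\lambda.$$

Growing foresight changes the rate itself. To state the constant, let $\kappa_\nu$ be the largest $\kappa\in[0,1/4]$ such that, for every $b>0$ and with $H=e^{\nu b}$,
$$\frac{(H-1)^2}{2\sinh(b/2)}+\frac{H^2+1}{2}\tanh\frac b4+\int_1^H(x^2-4\kappa)^{1/2}dx\ \ge\ \kappa b.\tag{1.4}$$

**THEOREM 2.** (I) *Let $\nu=1/2$ and $r_n\equiv r\in(0,\infty)$. Every rule with foresight $r_n$ satisfies wp 1*
$$\limsup_{n\to\infty}T_n(k_n)/l_n^{1/2}\ge(8/(5+r))^{1/2}.$$
*For each $\varepsilon>0$ there is such a rule for which this upper limit is wp 1 at most $(8/(4+r))^{1/2}+\varepsilon$.*

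(II) *Let $0<\nu\le1/2$, $r_n\uparrow\infty$ and $\gamma=0$. Every rule with foresight $r_n$ satisfies wp 1*
$$\limsup_{n\to\infty}(r_n/l_n)^{1/2}\,T_n(k_n)\ge(2/\kappa_\nu)^{1/2}.$$
*For each $\varepsilon>0$ there is such a rule for which this upper limit is wp 1 at most $(2/\kappa_\nu)^{1/2}+\varepsilon$.*

(III) *There is a $\nu_0\in[1/(8e),1/8]$ such that $(2/\kappa_\nu)^{1/2}$ equals $8^{1/2}$ for $\nu\ge\nu_0$, and is finite and larger than $8^{1/2}$ for $\nu<\nu_0$.*

The last theorem says exactly when the iterated logarithm can be removed altogether.

**THEOREM 3.** (I) *Under (1.3), a rule with foresight $r_n$ such that wp 1*
$$\limsup_{n\to\infty}T_n(k_n)<\infty$$
*exists if and only if $\gamma>0$. In particular, knowledge of the first $n\log n$ observations suffices.*

(II) *Wp 1, all admissible sequences simultaneously satisfy $\limsup_{n\to\infty}T_n(k_n)\ge1/4$.*

**REMARK 1.** Parts (I) and (II) of Theorem 2 also hold for $|V_n(k_n)|$, with constant $8^{1/2}$ in (II). This follows from (2.9) below and the inequality $|V_n(k_n)|\le T_n(k_n)$, valid for large $n$, taken at $\nu=1/2$.

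**REMARK 2.** We have not determined the best constant for bounded foresight. The proof of Theorem 1(II) establishes strict inequality, but its numerical gain is minute. Numerical evaluation of (1.4) suggests $\nu_0\approx0.053$.

**REMARK 3.** The functional law for nonrandom $k_n$ is due to Mason (1988) for the tail empirical process and to Einmahl and Mason (1988) for the tail quantile process. Data-driven $k_n$ are common in extreme value statistics [see, e.g., Drees and Kaufmann (1998)], although we do not claim that the usual selectors satisfy (1.1).

The closest earlier results are uniform in $k$. Theorem 2 of Einmahl and Mason (1988) and the theorems of Varron (2012) give, for random $k_n$ and in the unweighted case, the upper bound $2$ where Theorem 1 has $2^{1/2}$. We know of no earlier lower bound for random $k_n$, and of no earlier construction that beats (1.2). Exceptional curves for the local behavior of the Brownian sheet were studied by Dalang and Mountford (2002).

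Our proofs view an admissible sequence as a directed path in an Ornstein–Uhlenbeck sheet. A rule is trapped when a wall of high values, too long to be circumvented, appears in front of it. Contour counting is borrowed from oriented percolation [Durrett (1984)], and Theorem 3(I) is akin to Lipschitz percolation [Dirr et al. (2010)]. That capacity measures the cost of a high Gaussian wall is known; see Adler, Moldavskaya and Samorodnitsky (2014).

## 2. Proofs of the theorems

Three standard results will be used. Below, $c$ and $C$ are positive constants that may change from line to line. A Kiefer process is a continuous centered Gaussian process $K(s,x)$ with covariance $(x\wedge x')(s\wedge s'-ss')$.

**FACT 1** [Komlós, Major and Tusnády (1975); Castelle and Laurent-Bonvalot (1998)]. *For each $N\ge2$, the sample and a Kiefer process can be constructed so that, for all $x>0$ and with absolute constants,*
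$$P\Big(\max_{n\le N}\sup_s|n^{1/2}\alpha_n(s)-K(s,n)|>(C\log N+x)\log N\Big)\le Ce^{-cx}.$$

**FACT 2** [Borell (1975); see Lifshits (1995)]. *Let $X$ be a continuous centered Gaussian field with reproducing kernel norm $\|\cdot\|_{\mathcal H}$, and let $A$ be a Borel set of functions.*

(i) *If $P(X\in A)\ge1/2$, then $P(X\notin A+\{f:\|f\|_{\mathcal H}\le\lambda\})\le e^{-\lambda^2/2}$.*

(ii) *If $Z<\infty$ is the supremum of a separable centered Gaussian family with variances at most $v$, then $EZ<\infty$ and $P(Z\ge EZ+x)\le e^{-x^2/(2v)}$ for $x>0$.*

(iii) *If $A=-A$, then $P(X-f\in A)\ge e^{-\|f\|_{\mathcal H}^2/2}P(X\in A)$.*

**FACT 3.** *The stationary Gaussian process $Y$ with covariance $e^{-|y-y'|/2}$ has reproducing kernel space $H^1(\mathbb R)$, with*
$$\|g\|^2=\int\big((g')^2+g^2/4\big)\,dy.$$
*One has $\|g_1\vee g_2\|^2\le\|g_1\|^2+\|g_2\|^2$. The least value of $\|g\|^2$ subject to $g\ge1$ on $[0,D]$ is $1+D/4$, attained by a function equal to 1 there. By the Markov property, $P(\sup_{[0,D]}|Y|\le1)\ge e^{-C(1+D)}$.*

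We begin with three preparatory lemmas. Then come the lower bounds, the upper bounds in Theorems 2 and 3, and the upper bounds in Theorem 1.

For a function of $y$ put
$$Mg(y)=\sup_{d\ge0}e^{-\nu d}|g(y+d)|.$$
For functions of $z=(t,y)$, the operator $M$ acts on the second variable. Define
$$\Gamma(D)=\inf\{\|g\|^2:Mg\ge1\text{ on }[0,D]\}.$$
Since $Mg(y-x)\ge e^{-\nu x}Mg(y)$ for $x\ge0$, we have $\Gamma(D)\le\Gamma(D+x)\le e^{2\nu x}\Gamma(D)$. In particular $\Gamma$ is continuous.

**LEMMA 1.** *We have $\lim_{D\to\infty}\Gamma(D)/D=\inf_{D>0}\Gamma(D)/D=\kappa_\nu>0$. Moreover $\Gamma(D)\le1+D/4$, with equality when $\nu=1/2$. Finally, Theorem 2(III) holds.*

**PROOF.** By Fact 3, $\Gamma$ is subadditive and at most $1+D/4$. So the limit exists and equals the infimum. Norm convergence implies uniform convergence, so in the definition of $\Gamma$ we may use only nonnegative, piecewise linear $g$ with compact support.

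Call $\int_I((g')^2+g^2/4)$ the energy of $g$ on $I$. Solving $g''=g/4$ shows that the first two terms of (1.4) add up to the least energy on $[0,b]$ of a function going from 1 to $H$. Also, where $g\ge1$ and $\kappa\le1/4$,
$$(g')^2+g^2/4-\kappa\ge|g'|(g^2-4\kappa)^{1/2}.\tag{2.1}$$

Let $Mg\ge1$ on $[0,D]$. Adding at most 1 to $\|g\|^2$, we may assume $g(0)\ge1$. Move to the right from 0. While $g\ge1$, the energy per unit length is at least $1/4\ge\kappa_\nu$.

Suppose $g$ drops below 1 at a point $x<D$. Since $Mg\ge1$ just to the right of $x$, continuity gives a $b>0$ with $g(x+b)=e^{\nu b}$. Let $x'$ be the first point after $x+b$ at which $g=1$. By (1.4) and (2.1), the energy on $[x,x']$ is at least $\kappa_\nu(x'-x)$. Continue from $x'$. After finitely many such steps we pass $D$. Hence $\Gamma(D)\ge\kappa_\nu D-1$.

Conversely, if $\kappa_\nu<\kappa\le1/4$, then (1.4) fails for some $b$. Follow the minimizer on $[0,b]$ by the solution of $g'=-(g^2/4-\kappa)^{1/2}$ from $H$ down to 1. This solution gives equality in (2.1). Repeat the resulting piece periodically. We obtain a function with $Mg\ge1$ everywhere and mean energy below $\kappa$. Together with $\Gamma(D)\le1+D/4$, this identifies the limit as $\kappa_\nu$.

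Let $\nu=1/2$. On each component of $\{Mg>g\}$, the function $Mg$ is a multiple of $e^{y/2}$. It therefore has least energy there for its boundary values. So $\|Mg\|\le\|g\|$, and Fact 3 gives $\Gamma(D)\ge1+D/4$.

The second term in (1.4) is at least $e^{\nu b}x(1+x^2)^{-1/2}$, where $x=b/4$. This is at least $(1+\nu b)b/(4+b)\ge(\nu\wedge\frac14)b$, so $\kappa_\nu>0$. For $\nu\ge1/8$ it is at least $b/4$, because $e^x\ge1+x^2$. In the other direction, $g(y)=e^{\nu D-|y-D|/2}$ with $D=1/(2\nu)$ shows that $\kappa_\nu\le2e\nu$. The left side of (1.4) is continuous and increasing in $\nu$, and Theorem 2(III) follows. □

We next need a Gaussian approximation that respects the flow of information. Let $N_0=0$ and $N_j=j+\lfloor e^{\sqrt j}\rfloor$. Apply Fact 1 independently to the blocks of indices $(N_{j-1},N_j]$, concatenate the Kiefer processes, and change the sign. There are $O(\log^2n)$ blocks up to $n$. By the Borel–Cantelli lemma, the resulting Kiefer process satisfies wp 1
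$$\sup_s|n^{1/2}\alpha_n(s)+K(s,n)|=O(\log^4n).\tag{2.2}$$
Define
$$X(t,y)=\frac{K(s,e^t)}{(e^ts(1-s))^{1/2}},\qquad s=\frac1{1+e^y}.$$
This field is stationary, with covariance function $\varrho(z)=e^{-|z|/2}$, where $|z|=|t|+|y|$. Fact 2(ii), applied to unit squares, gives
$$C_0:=E\sup_{[0,1]^2}MX<\infty,\qquad X(z)=O\big(\log^{1/2}(2+|z|)\big)\quad\text{wp }1.\tag{2.3}$$

Let $\mathcal G_\tau$ be generated by $X(t,\cdot)$, $t\le\tau$, and by the observations in those blocks with $N_j\le e^\tau$. It has two properties:

(a) The field $X(t,y)-e^{-(t-\tau)/2}X(\tau,y)$, $t\ge\tau$, is independent of $\mathcal G_\tau$.

(b) For each $\delta>0$ and all large $\tau$, the $U_i$ with $i\le e^{\tau-\delta}$ are $\mathcal G_\tau$-measurable. This holds because $N_{j+1}/N_j\to1$.

Call $z=(\log n,\log(n/k-1))$ the *position* of the pair $(n,k)$.

**LEMMA 2.** *Wp 1, uniformly in $(\log n)^{10/\nu}\le k\le n/2$, and with $z$ the position of $(n,k)$,*
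$$V_n(k)=(1-k/n)^{1/2}X(z)+o(1),\qquad T_n(k)=(1+O(k/n))MX(z)+o(1).$$

**PROOF.** By Bernstein's inequality and a union bound over a grid, wp 1 the number of $U_1,\dots,U_n$ in an interval $I$ is $n|I|+O((1+n|I|)^{1/2}\log n)$, uniformly in $I$. Taking $I=[0,U_n(s)]$ gives
$$n|U_n(s)-s|=O((1+ns)^{1/2}\log^2n).$$
Now take for $I$ the interval between $s$ and $U_n(s)$, and use (2.2). Uniformly in $s$,
$$|n^{1/2}\beta_n(s)-K(s,n)|=O((1+ns)^{1/4}\log^4n).$$
This proves the first assertion. For the second, write
$$T_n(k)=\sup_{1/(n+1)\le s\le k/n}(ns/k)^\nu s^{-1/2}|\beta_n(s)|.$$
Replacing $\beta_n(s)$ by $n^{-1/2}K(s,n)$ costs $O(k^{-\nu/2}\log^4n)=o(1)$. If $z=(t,y)$ and $s=1/(1+e^{y+d})$, then $ns/k=e^{-d}(1-s)/(1-k/n)$. The omitted values $s<1/(n+1)$ have $d>\log k$, and by (2.3) they contribute $o(1)$ to $MX(z)$. □

For an admissible sequence let $y_n=\log(n/k_n-1)$ if $k_n\le n/2$, and $y_n=0$ otherwise. Then $y_n\le\log n$ eventually. By (1.1), for each $\delta>0$ and all large $n\le n'$,
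$$0\le y_{n'}-y_n\le(1+\delta)\log(n'/n).\tag{2.4}$$
Conversely, if $y(t)$ is a polygonal function with slopes 0 and 1, then $k_n=n/(1+e^{y(\log n)})$ satisfies $k_n\uparrow$ and $k_n/n\downarrow$.

The next lemma says that a rule cannot make rare local events much more frequent.

**LEMMA 3.** *Let $k_n$ be a rule with foresight $r_n$. Let $\Phi_j$ be measurable functionals such that, for large $j$,*
$$|\Phi_j(f)-\Phi_j(g)|\le3\sup_{[-20,j]^2}M(f-g).$$
*Suppose $P(\Phi_j(X)\ge h_j)=O(j^{-1-\delta})$ for some $\delta>0$. Then wp 1, for all large $j$,*
$$\Phi_j\big(X((j,i)+\cdot)\big)\le h_j+1$$
*for every integer $i$ within distance 2 of some $y_n$ with $j\le\log n\le j+1$.*

**PROOF.** Let $\tau=j-\log j$, and let $\bar X$ be a copy of $X$ independent of everything else. For $t\ge\tau$ put
$$X_j(t,y)=X(t,y)+e^{-(t-\tau)/2}\big(\bar X(\tau,y)-X(\tau,y)\big).$$
By (a), $X_j$ is independent of $\mathcal G_\tau$ and has the law of $X$ on $t\ge\tau$.

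Let $n^*=\lfloor\exp(j-\log^2j)\rfloor$. Since $r_n=O(l_n)$, property (b) shows that $y_{n^*}$ is $\mathcal G_\tau$-measurable for large $j$. So the probability that $\Phi_j(X_j((j,i)+\cdot))\ge h_j$ for some integer $i$ with $|i-y_{n^*}|\le2\log^2j$ is $O(j^{-1-\delta}\log^2j)$. This is summable.

By (2.4), these $i$ eventually include all those in the statement. By (2.3), $M(X_j-X)=o(1)$ uniformly on the corresponding sets $(j,i)+[-20,j]^2$. □

### Proof of the lower bounds in Theorems 1–3

Assume $\gamma=0$ and fix a rule. Let
$$n_j=\lceil\exp(j\log^{1/2}j)\rceil,\qquad t_j=\log n_j,\qquad r=r_{n_j}.$$
Then $t_j-t_{j-1}\sim\log^{1/2}j$, $l_{n_j}\sim\log j$ and $r=o(\log j)$.

Fix $0<\delta<1$ and numbers $0=x_0<x_1<\dots<x_p$, and put $x_{p+1}=t_j-t_{j-1}$. For large $j$ and $1\le i\le p+1$ define
$$Y_i(y)=e^{-x_{i-1}/2}X(t_j-x_{i-1},y)-e^{-x_i/2}X(t_j-x_i,y).$$
By (a), $Y_i$ is independent of $\mathcal G_{t_j-x_i}$. It has the law of $v_i^{1/2}Y$, where $v_i=e^{-x_{i-1}}-e^{-x_i}$. By (2.3), wp 1,
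$$X(t_j,y)=\sum_{i=1}^{p+1}Y_i(y)+o(1)\quad\text{uniformly in }0\le y\le2t_j.\tag{2.5}$$

Let $\xi_i$ be the value of $y_n$ at $n=\lfloor\exp(t_j-x_i-r-\delta)\rfloor$. By (b), it is $\mathcal G_{t_j-x_i}$-measurable for large $j$. By (2.4), wp 1 eventually
$$y_{n_j}\in[\xi_i,\xi_i+D_i],\qquad D_i=(1+\delta)(r+x_i+2\delta).\tag{2.6}$$

Take a constant $B\ge0$ and nonrandom $g_1,\dots,g_p\in H^1$, depending on $j$, with
$$\sum_{i\le p}\|g_i\|^2/v_i\le2(1-\delta)\log j.\tag{2.7}$$
Put $g_{p+1}=0$. Let $A_j\in\mathcal G_{t_j}$ be the event that
$$|Y_i(\xi_i+y)-g_i(y)|\le1\qquad\text{for all }0\le y\le D_i+B\text{ and all }i\le p+1.$$
Condition successively and use Facts 2(iii) and 3. Since $\sum_i(1+D_i+B)=o(\log j)$, we get
$$P(A_j\mid\mathcal G_{t_{j-1}})\ge j^{-1+\delta-o(1)}.$$
Lévy's conditional Borel–Cantelli lemma shows that $A_j$ occurs infinitely often wp 1. By (2.5) and (2.6), along these $j$,
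$$X(t_j,y)=\sum_{i\le p}g_i(y-\xi_i)+O(1),\qquad y_{n_j}\le y\le y_{n_j}+B.\tag{2.8}$$
We make two choices of the $g_i$.

*First choice.* Let $B=0$, $x_i=i\delta$ for $i\le p$, and
$$c_i=1+D_i/4,\qquad \Sigma=\sum_{i\le p}v_i/c_i,\qquad\theta=(2(1-\delta)\Sigma^{-1}\log j)^{1/2}.$$
Let $g_i$ be the function of least norm equal to $\pm\theta v_i/c_i$ on $[0,D_i]$. Then $\|g_i\|^2=\theta^2v_i^2/c_i$, so (2.7) holds. Hence (2.8) gives
$$\pm X(t_j,y_{n_j})\ge(2(1-\delta)\Sigma\log j)^{1/2}-O(1).$$
For $x_{i-1}\le x\le x_i$ we have $c_i\le(1+2\delta)(4+r+x)/4$. Therefore
$$\Sigma\ge(1+2\delta)^{-1}(1-e^{-p\delta})\sigma(r).$$
Also $\sigma(r)\log j\to\infty$. Let $p\to\infty$ and then $\delta\downarrow0$. By Lemma 2, wp 1,
$$\limsup_{n\to\infty}\pm V_n(k_n)/(2\sigma(r_n)l_n)^{1/2}\ge1.\tag{2.9}$$
This proves the lower bounds in Theorems 1(I) and 2(I), and the "only if" part of Theorem 3(I).

*Second choice.* Suppose $r_n\to\infty$. Let $p=1$ and $x_1=1/\delta$. By Lemma 1 there are $D_0>0$ and $g_0\ge0$ with $Mg_0\ge1$ on $[0,D_0]$ and $\|g_0\|^2\le(\kappa_\nu+\delta)D_0$. Let $g$ be the maximum of the translates $g_0(\cdot-iD_0)$, $0\le i<D_1/D_0$. Then $Mg\ge1$ on $[0,D_1]$, and
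$$\|g\|^2\le(1+o(1))(\kappa_\nu+\delta)(1+\delta)r.$$
On $[0,D_1]$, the supremum defining $Mg$ is attained at some $d\le B:=\nu^{-1}\log\sup g_0$.

Take $g_1=\theta g$ with $\theta^2=2(1-\delta)v_1\|g\|^{-2}\log j$. Then (2.8) gives $MX(t_j,y_{n_j})\ge\theta-O(1)$, where $\theta\to\infty$. Letting $\delta\downarrow0$ and using Lemma 2 proves the lower bound in Theorem 2(II).

It remains to prove Theorem 3(II). Suppose an admissible sequence has $\limsup T_n(k_n)<1/4$. Let $i_j=\lceil y_{2^j}\rceil$. By (2.4) and Lemma 2, eventually
$$i_{j+1}-i_j\in\{0,1\},\qquad |X(j\log2,i_j)|\le e^{1/2}/4<0.42.$$
Given $\mathcal G_{(j-1)\log2}$, each variable $X(j\log2,i)$ is normal with variance $1/2$. It therefore lies in $[-0.42,0.42]$ with conditional probability at most $0.84\pi^{-1/2}<0.48$. So such a path of $N$ steps from a given starting point exists with probability at most $0.96^N$. There are only countably many starting points, and the assertion follows. □

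### Proof of the upper bounds in Theorems 2 and 3

Let $1/\eta$ be a positive integer. Make $\eta\mathbb Z^2$ into a directed graph with the two steps $(\eta,0)$ and $(\eta,\eta)$, and regard edges as closed segments. Call an edge $\Delta$ *high at level $h$* if $\sup_\Delta MX\ge h$.

**LEMMA 4.** *Fix $\eta$ and $0<\varepsilon<1$. There are $c>0$ and $h_0$ such that the following hold for all $N\ge1$ and $h\ge h_0$.*

(i) *Any $N$ given distinct edges are all high with probability at most $e^{-cNh^2}$.*

(ii) *If they lie on $N$ consecutive parallel lattice lines, one on each, this probability is at most*
$$\exp\big(-(1-\varepsilon)e^{-2\nu\eta}\,\Gamma(N\eta)h^2/2\big).$$

**PROOF.** Let $Z(f)=\sum_\Delta\sup_\Delta Mf$, the sum being over the given edges. Then $EZ(X)\le C_0N$.

The variable $Z(X)$ is the supremum of the Gaussian variables
$$\sum_\Delta\pm e^{-\nu d_\Delta}X(z_\Delta+(0,d_\Delta)),\qquad z_\Delta\in\Delta,\quad d_\Delta\ge0.$$
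By the triangle inequality and $\nu\le1/2$, the covariance of two summands is at most $e^{-\nu|z_\Delta-z_{\Delta'}|}$ in absolute value. So the variances are at most $CN$, and Fact 2(ii) gives (i).

For (ii), let $\phi(t,y)=y$ if the lines have slope 0, and $\phi(t,y)=y-t$ if they have slope 1. Then $\phi$ takes constant values $\phi_1,\dots,\phi_N$ on the lines, with spacing $\eta$. Moreover,
$$|\phi(z)-\phi(z')|\le|z-z'|,\qquad \phi(z+(0,d))=\phi(z)+d.$$
By Markov's inequality and Fact 2(i), outside an event of probability $e^{-\lambda^2/2}$ we can write
$$X=f+\zeta,\qquad \|f\|_{\mathcal H}\le\lambda,\qquad Z(\zeta)\le2C_0N.$$

Suppose that this holds and that all the edges are high. Put $\delta=\varepsilon/4$. Apart from at most $2C_0N/(\delta h)$ exceptional edges, $Mf$ reaches $(1-\delta)h$ on each edge. Each nonexceptional index $i$ thus has a point $z_i$ and a $d_i\ge0$ with
$$\phi(z_i)=\phi_i+d_i,\qquad |f(z_i)|\ge c_i:=(1-\delta)he^{\nu d_i}.$$

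Let $g\in H^1$ have least norm subject to $g(\phi(z_i))\ge c_i$ for these $i$. By the Kuhn–Tucker conditions, $g=\sum\mu_ie^{-|\cdot-\phi(z_i)|/2}$ with $\mu_i\ge0$ and $\|g\|^2=\sum\mu_ic_i$. Consequently
$$\|g\|^2\le\sum_i\mu_i|f(z_i)|\le\lambda\Big(\sum_{i,i'}\mu_i\mu_{i'}\varrho(z_i-z_{i'})\Big)^{1/2}\le\lambda\|g\|,$$
so $\|g\|\le\lambda$.

Let $\bar g$ be the maximum of $g/((1-\delta)h)$ and of the unit vectors $e^{-|\cdot-\phi_i|/2}$ for the exceptional $i$. Then $M\bar g\ge1$ at every $\phi_i$. Hence $M\bar g\ge e^{-\nu\eta}$ on an interval of length $N\eta$, and
$$e^{-2\nu\eta}\Gamma(N\eta)\le\frac{\lambda^2}{(1-\delta)^2h^2}+\frac{2C_0N}{\delta h}.$$
Take $\lambda^2=(1-\varepsilon)e^{-2\nu\eta}\Gamma(N\eta)h^2$. Since $\Gamma(N\eta)\ge\kappa_\nu N\eta$, the last display is false once $h$ exceeds a constant independent of $N$. □

Let $(\mathbf u,\mathbf v)$ be the two steps, in either order. Given a vertex $z$ and integers $m\ge2$ and $w\ge1$, put $q=(m+2)w$ and define the *corridors*
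$$R_i=\{z+a\mathbf u+b\mathbf v:\ (i-1)w<a\le iw,\ 0\le b\le q\},\qquad i=1,\dots,m,$$
where $a$ and $b$ are integers. A *crossing* of $R_i$ is a directed path in $R_i$ from $b=0$ to $b=q$.

**LEMMA 5.** *Fix $\eta$, $m$ and $0<\varepsilon<1$. There is an $h_0$ such that, for all $w\ge1$ and $h\ge h_0$, the probability that every crossing of every $R_i$ contains a high edge is at most*
$$\exp\big(-(1-\varepsilon)e^{-2\nu\eta}\,\Gamma(mw\eta)h^2/2\big).\tag{2.10}$$

**PROOF.** Draw $R_i$ with $a$ increasing eastward and $b$ northward. Let $S$ consist of the vertices that can be reached from the bottom row, within $R_i$, by a directed path without high edges. On the event in question, $S$ contains the bottom row and misses the top row.

The boundary of $S$ therefore contains a self-avoiding dual path from the west side to the east side, having $S$ on its right and the complement of $S$ on its left. Its eastward and southward steps cross edges directed out of $S$, and these edges are high. It makes $w$ more eastward than westward steps, and at most $q$ more northward than southward steps. So if it has $L_i$ steps, at least $(L_i-q)/2$ of them go east or south. It also crosses each column eastward at least once.

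There are at most $q^m6^L$ families of $m$ such paths with total length $L$. Put
$$Q=(1-\varepsilon/2)e^{-2\nu\eta}\Gamma(mw\eta)/2.$$
By Lemma 1, $Q$ lies between two positive multiples of $w$. By the two parts of Lemma 4, a given family has all its required edges high with probability at most
$$\min\big(e^{-Qh^2},\,e^{-c(L-mq)h^2/2}\big)=e^{-Qh^2}e^{-c(L-L_0)_+h^2/2},$$
where $L_0=mq+2Q/c=O(w)$. For large $h$, summation over the families gives $e^{Cw-Qh^2}$. Increasing $h_0$ yields (2.10). □

*The steering procedure.* Let $w_j$ be nondecreasing positive integers with $w_j=O(\log j)$. Assume that $w_{j'}/w_j\to1$ whenever $0\le j'-j=O(\log j)$. We build a directed path in stages.

A stage starts at a vertex $z$ whose time coordinate lies in $[j,j+1)$, and it uses $w=w_j$. It comes with an ordering $(\mathbf u,\mathbf v)$ and a *planned route*. This is a directed path from $z$ with at least $mw$ steps $\mathbf u$ and at most $w-1$ steps $\mathbf v$. Some edges of the corridors at $z$ are declared *closed*, by a test to be specified. The stage runs as follows.

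1. Follow the planned route. On entering $R_i$, check whether $R_i$ has a crossing without closed edges.
2. At the first $i$ for which it has, select the first such crossing in a fixed enumeration. If there is none even for $i=m$, select a fixed crossing of $R_m$ and say that the stage *fails*.
3. Continue on the planned route until it meets the selected crossing. They do meet, since one traverses $R_i$ from west to east and the other from south to north.
4. Take the rest of the crossing as the next planned route, and interchange $\mathbf u$ and $\mathbf v$.

The rest of the crossing has at most $w-1$ steps of the old type $\mathbf u$, and more than $(m+1)w$ of the old type $\mathbf v$. So it is a legitimate planned route, provided that $j$ is large. We start at $(j_0,0)$, with $j_0$ a large constant and with a straight planned route, and put $y(t)=0$ for $t\le j_0$.

The path is the graph of a function $y(t)$. We set $k_n=n/(1+e^{y(\log n)})$. Each stage takes time $O(\log t)$, and any two consecutive stages contain steps of both types. Hence both $y(t)$ and $t-y(t)$ eventually exceed $ct/\log t$.

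Thus $k_n$ is admissible whatever the test. Moreover, Lemma 2 and (2.3) give wp 1
$$V_n(k)=X(z)+o(1),\qquad T_n(k)=MX(z)+o(1),\tag{2.11}$$
uniformly over positions $z$ within distance $O(l_n)$ of the path. Note finally that a decision taken at time $t$ concerns only edges lying before time $t+(m+3)w\eta$.

We now prove the following. *If $r_n\equiv r>0$ or $r_n\uparrow\infty$, then for each $\varepsilon>0$ there are a constant $C$ and a rule with foresight $r_n$ such that wp 1 eventually*
$$T_n(k_n)\le C+(1+\varepsilon)\big(2l_n/\Gamma(r_n)\big)^{1/2}.\tag{2.12}$$

Write $r(j)=r_{\lceil e^j\rceil}$. If $r_n\equiv r$, take $w_j=1$ and $m=\lfloor r/\eta\rfloor-3$. If $r_n\uparrow\infty$, take $w_j=\lfloor r(j)/((m+3)\eta)\rfloor$. By (1.3), the $w_j$ meet the requirements above.

Let $0<\delta<1$. Choose $\eta$ small and, in the second case, $m$ large. By Lemmas 1 and 5 and the continuity of $\Gamma$, we can arrange that the probability in Lemma 5, with $w=w_j$, is at most
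$$\exp\big(-(1-\delta)\Gamma(r(j))h^2/2\big)$$
for large $j$ and $h\ge h_0$. Put
$$h_j=h_0+\left(\frac{2(1+\delta)\log j}{(1-\delta)\Gamma(r(j))}\right)^{1/2}.$$

In a stage with index $j$, declare an edge closed if it contains the position of a pair $(n,k)$ with $T_n(k)>h_j+2$. Since $(m+3)w_j\eta\le r(j)$, the procedure yields a rule with foresight $r_n$.

For a vertex $z$ and an ordering of the steps, minimize the supremum of $Mf$ along a crossing over all crossings of $R_1,\dots,R_m$, with $w=w_j$. Let $\Phi_j(f)$ be the largest of these minima over the two orderings and the vertices $z\in[0,1)^2$. Then
$$P(\Phi_j(X)\ge h_j)\le2\eta^{-2}j^{-1-\delta}.$$
By Lemma 3, wp 1 every sufficiently late stage has a crossing along which $MX\le h_j+1$. By (2.11), this crossing has no closed edge. So only finitely many stages fail.

Hence, for large $n$, the position of $(n,k_n)$ lies on an edge that was found not to be closed in the preceding stage. That is, $T_n(k_n)\le h_j+2$ for some $j=\log n+O(l_n)$. For such $j$ we have $\log j\sim l_n$ and, by (1.3), $\Gamma(r(j))\sim\Gamma(r_n)$. Taking $\delta$ small proves (2.12).

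The three remaining upper bounds now follow from Lemma 1. For Theorem 2(I), use $\Gamma(r)=1+r/4$. For Theorem 2(II), use $\Gamma(r_n)\sim\kappa_\nu r_n$. If $\gamma>0$, then $\Gamma(r_n)\ge\kappa_\nu\gamma l_n$, so the right side of (2.12) is bounded. This completes Theorems 2 and 3. □

### Proof of the upper bounds in Theorem 1

For part (I), apply Lemma 3 with
$$\Phi_j(f)=\sup_{[0,1]^2}Mf,\qquad h_j=C_0+(2(1+\delta)\log j)^{1/2}.$$
The probability bound required there is Fact 2(ii). Lemma 2 and $\delta\downarrow0$ finish the proof.

For part (II), we recognize an approaching extreme value from the shape of the field in the past. Write $\hat X(z)=V_n(k)$ when $z$ is the position of $(n,k)$. Let
$$W=[-11,-4]\times[-4,4],\qquad\delta=10^{-4}.$$
Call a position $z$ *suspect at level $h$* if, for some sign $\chi$,
$$|\hat X(z')-\chi h\varrho(z'-z)|\le\delta h\qquad\text{for all positions }z'\in z+W.$$

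Run the steering procedure with $\eta=1$, $m=2$ and $w_j=1$. In a stage with index $j$, close the edges that contain a position suspect at level $h=\lambda\log^{1/2}j$. The constant $\lambda$ is chosen below.

Each corridor is now a segment of four edges, entered at its first vertex. Whether $(t,y)$ is suspect is known at time $t-4$. So we obtain a rule without foresight.

*No stage fails.* Otherwise there are suspect positions $z_i=(t_i,y_i)$ on $R_i$, for $i=1,2$. They satisfy
$$|t_1-t_2|\le5,\qquad|y_1-y_2|\le4,\qquad|z_1-z_2|\ge1.$$
The two windows $z_i+W$ then have in common two positions $(t',y_1)$ and $(t',y_2)$, with the same $t'$. At one of these, say $z'$, the ratio $\varrho(z'-z_1)/\varrho(z'-z_2)$ equals $e^{\pm|z_1-z_2|/2}$. Since $\varrho\ge e^{-15/2}$ on $W$, the two values of $\varrho$ differ by at least
$$e^{-15/2}(e^{1/2}-1)>2\delta.$$
This contradicts the definition of suspect, whatever the two signs.

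Thus, for large $n$, the position $z$ of $(n,k_n)$ is not suspect at some level $h\sim\lambda l_n^{1/2}$. Suppose that $MX(z)\ge h$. Choose $d\ge0$ and a sign $\chi$ with
$$A:=\chi e^{-\nu d}X(z+(0,d))\ge h.$$
As $z$ is not suspect, (2.11) provides $z'\in z+W$ and a sign $\chi'$ with
$$B:=\chi'X(z')\ge(\omega+\delta)h-o(1),\qquad\omega:=\chi\chi'\varrho(z'-z).$$
With $\theta=\min(\nu/2,\delta/4)$, it follows that
$$(1-\theta\omega)A+\theta B\ge(1+\theta\delta)h-o(1).\tag{2.13}$$

We bound the variance of the left side for nonrandom $z,z',d,\chi,\chi'$. Put $a=e^{-\nu d}$ and $\omega'=\chi\chi'\varrho(z'-z-(0,d))$. Then
$$|\omega'-\omega|\le1-e^{-d/2}\le(1-a)/(2\nu),$$
and so $|\omega'-a\omega|\le(1-a)/\nu$. The variance is
$$a^2+2\theta a(\omega'-a\omega)+\theta^2\operatorname{Var}(B-\omega A)\le a^2+(1-a)+4\theta^2\le1+4\theta^2.$$

Let $\Phi_j(X)$ be the supremum of $(1-\theta\omega)A+\theta B$ over $z\in[0,1]^2$, $z'\in z+W$, $d\ge0$ and the signs. By Fact 2(ii) and Lemma 3, wp 1 the left side of (2.13) is at most
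$$(1+o(1))\big(2(1+4\theta^2)l_n\big)^{1/2}.$$
Since $(1+\theta\delta)^2\ge1+8\theta^2$, we can choose $\lambda<2^{1/2}$ with $\lambda^2(1+\theta\delta)^2>2(1+4\theta^2)$. Then (2.13) is impossible for large $n$. Hence $MX(z)<h$ eventually, and (2.11) gives Theorem 1(II). □
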